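\documentclass{llncs}
\usepackage{amssymb,amsmath}

\newcommand\G{\mathcal{G}}
\newcommand\E{\mathbb{E}}

\begin{document}

\title{A Short Proof that Cost Sharing Can Improve Inoculation Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Collins \cite{Collins} that, on a
suitable family of $n$-node networks, cost sharing improves the best (pure or
mixed) equilibrium of the Aspnes inoculation game by a factor of
$\Theta(\sqrt{n})$, for any fixed costs with infection costlier than
inoculation. Changing one parameter in the proof gives a family with a factor
of $\Theta(n)$, the largest order possible.
\end{abstract}

\section{Introduction}
The inoculation game of Aspnes, Chang and Yampolskiy \cite{Aspnes} is played by
the $n$ nodes of a connected undirected graph $\G$. Every node decides whether
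to buy inoculation, at price $C$, or to remain \emph{vulnerable}. A virus then
appears at a uniformly random node and spreads as far as it can through
vulnerable nodes, each of which loses $L$ if it is reached. Throughout, $C$ and
$L$ are fixed with $L>C>0$, and the constants in asymptotic notation may depend
on them.

Write $I$ for the set of nodes that are inoculated and $\G_I$ for the graph
that remains when they are deleted. Let $k_u$ be the size of the component of
$u$ in $\G_I$, taken to be $0$ for $u\in I$. A vulnerable node $u$ is infected
with probability $k_u/n$, so its cost is $Lk_u/n$. This equals the price of
inoculation when $k_u$ is the \emph{threshold} $t=nC/L$; note that $t<n$.
Adding up the costs of all nodes gives the \emph{social cost}
\begin{equation}\label{eq:social}
C|I|+\frac{L}{n}\sum_{u}k_u \ .
\end{equation}

We allow mixed strategies, in which the nodes randomize independently and all
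costs are expectations. A Nash equilibrium exists because the game is finite.
Any node can secure a cost of $C$ by inoculating, so every equilibrium has
social cost at most $Cn$, as observed in \cite{Aspnes}.

\section{Cost Sharing}
Collins \cite{Collins} extended the game by letting nodes pay for one another.
Each node $i$ chooses a contribution $a^i_j\geq 0$ toward each node $j$, and
$I$ consists of those $j$ with $\sum_i a^i_j\geq C$. The cost to $i$ is
\[
\sum_j a^i_j+\frac{L}{n}k_i \ .
\]
The sum of these costs is at least (\ref{eq:social}), since the total payment
is at least $C|I|$.

Theorem 3 of \cite{Collins} says that on some family of graphs this extension
improves the best equilibrium by a factor of order $\sqrt n$ (written
$O(\sqrt n)$ there). Its proof, the only earlier one we know of, uses cycles.
Most of the work goes into the mixed equilibria of the original game: nodes are
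classified by their inoculation probabilities, and expected component sizes are
compared from neighbor to neighbor along the cycle. We replace that analysis by
one inequality for the \emph{largest} component. Two ideas come from
\cite{Collins}: a node inoculates unaided only if it would otherwise expect a
large component, and equal shares of an inoculation are stable when each payer
would lose enough by its cancellation.

Our graphs are built from stars, the standard example of inefficiency in this
game \cite{Aspnes}. We claim no novelty for the graphs themselves; see
\cite{CDK,DPR} for further work on inefficient equilibria without cost sharing.
Let $\G_{m,\ell}$ be a clique of $m$ \emph{hubs}, with $\ell$ \emph{leaves}
attached to each hub, so that $n=m(\ell+1)$. A \emph{star} is a hub together
with its leaves. We will choose the parameters so that
\begin{equation}\label{eq:range}
2(\ell+1)\ \leq\ t\ \leq\ \ell^2 \ .
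\end{equation}
The first inequality makes a star too small for any one node to pay for
breaking it up. The second makes it large enough for its leaves to pay jointly.

\begin{theorem}\label{Th:original}
If $2(\ell+1)\leq t$, then every pure or mixed equilibrium of the original game
on $\G_{m,\ell}$ has social cost at least $\frac{C^2}{4L}n$.
\end{theorem}
\begin{proof}
Let $I$ be the random inoculated set at an equilibrium, and let
$K=\max_u k_u$. If a node $u$ stays vulnerable, the component it gets is its
component in $\G_{I\setminus\{u\}}$. Outside the star of $u$, this consists of
vulnerable hubs and their vulnerable leaves. Since the hubs form a clique,
these nodes lie in a single component of $\G_I$. So in every outcome the
component that $u$ would get has at most $K+\ell+1\leq K+t/2$ nodes.

If $\E[K]<t/2$, the expected size of that component is below $t$, so every node
strictly prefers to stay vulnerable. But then nobody inoculates and $K=n>t$, a
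contradiction. Hence $\E[K]\geq t/2$. The largest component alone contributes
$LK^2/n$ to (\ref{eq:social}), so the social cost is at least
\[
\frac{L}{n}\E[K^2]\ \geq\ \frac{L}{n}\E[K]^2\ \geq\ \frac{Lt^2}{4n}
\ =\ \frac{C^2}{4L}n \ .
\]
\qed
\end{proof}

With cost sharing, the leaves can protect all the hubs.

\begin{theorem}\label{Th:sharing}
Assume (\ref{eq:range}), and let each leaf of $\G_{m,\ell}$ contribute $C/\ell$
toward its own hub, with no other payments. This is a pure equilibrium of the
cost-sharing game. Its social cost, $m(C+\ell L/n)$, is the minimum over all
strategy profiles.
\end{theorem}
\begin{proof}
Exactly the hubs are inoculated, and they have cost $0$. Since $C=Lt/n$,
condition (\ref{eq:range}) shows that the cost of a leaf satisfies
\[
\frac{C}{\ell}+\frac{L}{n}\ \leq\ \frac{L}{n}(\ell+1)\ <\ C \ .
\]
A deviating leaf therefore cannot gain by inoculating any leaf, itself
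included, as it would have to pay the whole price $C$. In any other deviation
all leaves stay vulnerable. If it still gives its hub at least $C/\ell$, its
cost is at least $C/\ell+L/n$. If it gives less, its whole star is vulnerable
and its cost is at least $L(\ell+1)/n$. So we have an equilibrium.

For optimality, take any $I$. Every node accounts for at least
$\min(C,L/n)=L/n$ in (\ref{eq:social}). A star with an inoculated node thus
accounts for at least $C+\ell L/n$. So does a star with none, because
$L(\ell+1)^2/n\geq L(t+\ell)/n$. Our equilibrium costs exactly this much per
star. \qed
\end{proof}

It remains to choose $m$. The first part of the next theorem is the result of
\cite{Collins}, and the second strengthens it.

\begin{theorem}\label{Th:main}
Fix $L>C>0$, and consider the ratio of the social cost of the best equilibrium
without cost sharing to that of the best equilibrium with cost sharing, mixed
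strategies being allowed. As $\ell\to\infty$, this ratio on $\G_{m,\ell}$ is
\begin{enumerate}
\item $\Theta(\sqrt{n})$ if $m=\ell$;
\item $\Theta(n)$ if $m=\lceil 2L/C\rceil$.
\end{enumerate}
In both families, for large $\ell$, a pure cost-sharing equilibrium attains the
social optimum, so the price of stability with cost sharing is $1$.
\end{theorem}
\begin{proof}
We have $t=\frac{C}{L}m(\ell+1)$ with $C/L<1$, so in both cases
(\ref{eq:range}) holds for large $\ell$. By Theorem~\ref{Th:original} and the
upper bound $Cn$, the best equilibrium of the original game costs $\Theta(n)$.
By Theorem~\ref{Th:sharing}, the best cost-sharing equilibrium is optimal and
costs between $mC$ and $mC+L$. The ratio is therefore $\Theta(n/m)$. \qed
\end{proof}

No family does better than $\Theta(n)$. On any graph with $n\geq L/C$, every
node accounts for at least $L/n$ in (\ref{eq:social}), so the ratio is at most
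$Cn/L$. Note also that $t<\ell^2$ for large $\ell$ in both families. The proof
of Theorem~\ref{Th:sharing} then shows that every deviation strictly increases
the deviating node's cost, so these equilibria are not fragile.

Finally, although Theorem~\ref{Th:main} does not need it, the largest-component
argument also handles the cycles used in \cite{Collins}. On a cycle, a node
that stays vulnerable joins at most two vulnerable paths, so its component has
at most $2K+1$ nodes. As in Theorem~\ref{Th:original}, this forces
$\E[K]\geq(t-1)/2$. For $t\geq1$, every equilibrium of the original game
therefore costs at least $L(t-1)^2/(4n)=\Omega(n)$.

With cost sharing on a large cycle we can use evenly spaced inoculations, as
Collins does. Put $q=\lfloor\sqrt n\rfloor$, cut the cycle into $q$ arcs of
between $q$ and $q+2$ nodes, and let the first node of each arc be paid for
equally by the other nodes of that arc. Every node has cost $O(1/\sqrt n)$, so
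none will buy a further inoculation. A payer who reduces its share saves at
most $C/(q-1)$ and adds at least $q$ nodes to its component, which costs it at
least $Lq/n>C/(q-1)$ for large $n$. This is thus an equilibrium of social cost
$O(\sqrt n)$. No profile has smaller order. If $1\leq|I|\leq n/2$ there are at
most $|I|$ components, so by Cauchy--Schwarz (\ref{eq:social}) is at least
$C|I|+Ln/(4|I|)\geq\sqrt{CLn}$, and for any other $I$ it is $\Omega(n)$. Hence
the ratio on cycles is $\Theta(\sqrt n)$ as well.

\begin{thebibliography}{4}

\bibitem{Aspnes}
James Aspnes, Kevin Chang, and Aleksandr Yampolskiy.
Inoculation strategies for victims of viruses and the sum-of-squares partition
problem. \emph{J. Comput. Syst. Sci.}, 72(6):1077--1093, 2006.

\bibitem{CDK}
Po-An Chen, Mary David, and David Kempe.
Better vaccination strategies for better people.
In \emph{Proc. 11th ACM Conference on Electronic Commerce}, pages 179--188,
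2010.

\bibitem{Collins}
Michael J. Collins.
Cost sharing in the Aspnes inoculation model. arXiv:1102.2224, 2011.

\bibitem{DPR}
Mason DiCicco, Henry Poskanzer, and Daniel Reichman.
Inoculation strategies for bounded degree graphs. arXiv:2304.12303, 2023.

\end{thebibliography}

\end{document}
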